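\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,upgreek}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathsf{S}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\df}{\coloneqq}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[A characterization of Hoeffding's inequality]{A characterization of Hoeffding's inequality for non-expansive Markov models}
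\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine when Hoeffding's inequality holds for Lipschitz functions of a Markov model that does not expand the $\mathrm{L}^1$-Wasserstein distance. Irreducibility is not assumed. For a reversible model, the inequality holds if, and only if, the Wasserstein distance to equilibrium is square integrable in time, with a bound independent of the starting point. This integral gives the optimal constant up to a universal factor. Without reversibility, only the stationary variance has to be added. If the function does not depend on time, square integrability is replaced by the rate $t^{-1/2}$, which under a geometric assumption is by itself necessary and sufficient. As an application, we find all random walks on compact connected Lie groups that satisfy the inequality.
\end{abstract}

\maketitle

\section{Introduction}\label{S1}

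Take independent random elements $\xi_0,\xi_1,\dots$ of a metric space of diameter one, and Lipschitz functions $f_0,f_1,\dots$ on that space. The inequality of W. Hoeffding \cite{Hoe63} gives
$$\Prob\Bigl(\Bigl|\sum_{s=0}^{t-1}\bigl(f_s(\xi_s)-\EE[f_s(\xi_s)]\bigr)\Bigr|>\varepsilon t\Bigr)\le2\exp\Bigl\{-2\varepsilon^2t^2\Big/\sum_{s=0}^{t-1}\Lip(f_s)^2\Bigr\}.$$
In Monte Carlo methods and statistical learning the sample is often produced by a Markov model, and one would like to keep this bound at the cost of a constant in the exponent. Most results of this kind concern irreducible models. N. Sandri\'c and S. \v Sebek \cite{SS21} showed that irreducibility can be dispensed with when the Wasserstein distance to equilibrium is integrable in time.

Their condition is only sufficient, and it leaves open what the inequality really requires. There are two evident obstructions: the sum may have too large a bias from some starting point, or too large a variance in equilibrium. In this article, we prove that for non-expansive models there is no other obstruction, and we identify large classes of models in which the bias controls the variance. For these classes Hoeffding's inequality is \emph{equivalent} to a rate of convergence in the Wasserstein distance. The main difficulty is that a non-irreducible model started at a point may stay forever in a set of invariant measure zero, so estimates in equilibrium cannot be transferred by a change of measure.

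\section{Main results}\label{S2}

Let $(\Sp,\dd)$ be a complete separable metric space of finite diameter. (In discrete time, no bound that is uniform in the starting point can hold otherwise.) The time set $\T$ is either $\ZZ_+$, with counting measure $\uptau$, or $\R_+$, with Lebesgue measure $\uptau$. As in \cite{SS21}, a Markov model $\{X_t\}_{t\in\T}$ on $\Sp$ is time-homogeneous, conservative, progressively measurable and strong Markov. We write $\PP^t(x,\D y)$ for its transition function, and we fix an invariant probability measure $\uppi$. A \emph{time reversal} is a Markov model whose transition function satisfies $\uppi(\D x)\PP^t(x,\D y)=\uppi(\D y)\hat\PP^t(y,\D x)$. The model is reversible if it is its own time reversal.

Let $\W$ and $\W_2$ be the $\mathrm{L}^1$- and $\mathrm{L}^2$-Wasserstein distances. The model is \emph{non-expansive} if
\begin{equation}\label{NE}
\W\bigl(\PP^t(x,\cdot),\PP^t(y,\cdot)\bigr)\le\dd(x,y),\qquad x,y\in\Sp,\ t\in\T.
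\end{equation}
This property is also known as non-negative coarse Ricci curvature. It holds for iterated random $1$-Lipschitz maps, for random walks on groups with a bi-invariant metric, for every model on a countable space with the discrete metric, and for all the examples in \cite{SS21}.

Call a family $\{f_s\}_{s\in\T}$ of real functions on $\Sp$ \emph{admissible} if it is jointly measurable and $\sup_s\Lip(f_s)<\infty$. Put
$$S_t\df\int_{[0,t)}\bigl(f_s(X_s)-\uppi(f_s)\bigr)\uptau(\D s),\qquad V_t\df\int_{[0,t)}\Lip(f_s)^2\,\uptau(\D s).$$
The \emph{Hoeffding constant} of the model is the least $H\in[0,\infty]$ such that
\begin{equation}\label{H}
\Prob_x\bigl(|S_t|>\varepsilon t\bigr)\le2\exp\Bigl\{-\frac{\varepsilon^2t^2}{H^2V_t}\Bigr\}
\end{equation}
for all $x\in\Sp$, $t\in\T$, $\varepsilon>0$ and all admissible families with $V_t>0$. We compare it with
$$\gamma\df\sup_{x\in\Sp}\Bigl(\int_\T\W\bigl(\PP^t(x,\cdot),\uppi\bigr)^2\uptau(\D t)\Bigr)^{1/2}\qquad\text{and}\qquad\sigma\df\sup_{t,\{f_s\}}\Bigl(\frac{\EE_\uppi[S_t^2]}{V_t}\Bigr)^{1/2}.$$
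Unless stated otherwise, $c$ and $C$ denote positive universal constants that may change from line to line.

\begin{theorem}\label{TM1}
Every non-expansive Markov model satisfies
$$c(\gamma+\sigma)\le H\le C(\gamma+\sigma).$$
If $\hat\gamma$ is the quantity $\gamma$ of a time reversal, and both are finite, then $\sigma^2\le4\gamma\hat\gamma$. In particular, a reversible non-expansive model satisfies Hoeffding's inequality if, and only if, $\gamma<\infty$, and then $c\gamma\le H\le C\gamma$.
\end{theorem}

We next consider a single function, $f_s\equiv f$, which is the case treated in \cite{SS21}. The threshold is then lower. For $p\ge2$, we say that $(\mathrm H_p)$ holds if there is $c_0>0$ such that
$$\Prob_x\bigl(|S_t|>\varepsilon t\bigr)\le2\exp\{-c_0\varepsilon^pt\}$$
for all $x$, $t$, $\varepsilon$ and all $f$ with $\Lip(f)\le1$. Hoeffding's inequality is $(\mathrm H_2)$. Define
\begin{gather*}
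\bar w(t)\df\sup_{x\in\Sp}\W\Bigl(\frac1t\int_{[0,t)}\PP^s(x,\cdot)\uptau(\D s),\uppi\Bigr),\\
\beta_t\df\sup_{0<s\le t}\sqrt s\,\bar w(s),\qquad\sigma_t(f)^2\df\sup_{0<s\le t}\frac{\EE_\uppi[S_s^2]}{s}.
\end{gather*}
The variance will be controlled under the following two conditions, where $\|\cdot\|_2$ is the norm of $\mathrm L^2(\uppi)$.
\begin{itemize}
\item[(A)] The model and a time reversal of it satisfy \eqref{NE} with $\W_2$ in place of $\W$.
\item[(B)] The space $\Sp$ is a convex body in $\R^n$ or a closed connected Riemannian manifold, and $\uppi$ is absolutely continuous. There is $\kappa\ge1$ such that for every $r>0$ some $\uppi$-reversible Markov kernel $\mathcal G_r$ satisfies
$$\Lip(\mathcal G_rg)\le\|g\|_\infty/r\qquad\text{and}\qquad\|g-\mathcal G_rg\|_2\le\kappa r\|\nabla g\|_2,$$
for bounded measurable $g$ and for Lipschitz $g$, respectively.
\end{itemize}

\begin{theorem}\label{TM2}
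Let the model be non-expansive and let $f_s\equiv f$ be Lipschitz.
\begin{itemize}
\item[(i)] For all $x\in\Sp$, $t\in\T\setminus\{0\}$ and $\varepsilon>0$,
$$\Prob_x\bigl(|S_t|>\varepsilon t\bigr)\le2\exp\Bigl\{-\frac{c\,\varepsilon^2t}{\sigma_t(f)^2+\beta_t^2\Lip(f)^2}\Bigr\}.$$
Property $(\mathrm H_2)$ holds if, and only if, $\bar w(t)=O(t^{-1/2})$ and $\sigma_t(f)$ is bounded over all $t$ and all $f$ with $\Lip(f)\le1$.
\item[(ii)] Under {\rm(A)} and {\rm(B)}, $\sigma_t(f)\le C\kappa\beta_t\Lip(f)$. In this case $(\mathrm H_p)$ holds if, and only if, $\bar w(t)=O(t^{-1/p})$.
\end{itemize}
\end{theorem}

Condition (B) concerns only $\uppi$, and not the dynamics. It holds in the following cases.
\begin{itemize}
\item[(a)] \emph{Log-concave densities on convex bodies, with $\kappa=1$ in every dimension.} Let $X$ have law $\uppi$, let $\xi$ be an independent standard Gaussian vector, and put $Y=X+r\xi$. Set $\tilde g(y)=\EE[g(X)|Y=y]$ and $\mathcal G_rg(x)=\EE[\tilde g(x+r\xi)]$. The first bound is a property of Gaussian convolution. Since $0\le\mathcal G_r\le\mathrm{Id}$ on $\mathrm L^2(\uppi)$, the Brascamp--Lieb inequality \cite{BL76} gives
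$$\|g-\mathcal G_rg\|_2^2\le\langle g,g-\mathcal G_rg\rangle=\EE\bigl[\mathrm{Var}(g(X)|Y)\bigr]\le r^2\|\nabla g\|_2^2.$$
\item[(b)] \emph{Normalized volume on a closed connected manifold.} The heat semigroup satisfies $\Lip(\E^{s\Delta}g)\le\kappa s^{-1/2}\|g\|_\infty$ for some $\kappa\ge1$ and all $s>0$, with $\kappa=1$ if the Ricci curvature is non-negative (see \cite[Section 4.7]{BGL14}). Take $\mathcal G_r=\E^{\kappa^2r^2\Delta}$. The second bound follows from the spectral theorem.
\end{itemize}

Finally, consider a random walk $X_{t+1}=X_t\xi_{t+1}$ with step distribution $\upmu$ on a compact group with a bi-invariant metric, and let $\uppi$ be Haar measure. The walk with steps $\xi_t^{-1}$ is a time reversal, and $\hat\gamma=\gamma$ because inversion is an isometry. By Theorem \ref{TM1}, $H^2$ is comparable to $\sum_t\W(\upmu^{*t},\uppi)^2$ for every $\upmu$. For a single function on a Lie group, the answer is arithmetic.

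\begin{theorem}\label{TM3}
Let $\G$ be a compact connected Lie group with a bi-invariant Riemannian metric, and let $p\ge2$. The random walk with step distribution $\upmu$ satisfies $(\mathrm H_p)$ if, and only if, the support of $\upmu$ generates a dense subgroup and
\begin{equation}\label{DI}
\inf_\chi\,\Lip(\chi)^p\,|1-\upmu(\chi)|>0.
\end{equation}
Here $\chi$ runs over the non-trivial continuous homomorphisms from $\G$ to the unit circle, and $\inf\emptyset=\infty$.
\end{theorem}

Thus, on $\R^n/\ZZ^n$, Hoeffding's inequality for a single function holds exactly when $\inf_{k\neq0}|k|^2|1-\hat\upmu(k)|>0$.

Section \ref{S5} shows that neither \eqref{NE} nor the term $\sigma$ can be removed from Theorem \ref{TM1}. It also shows that Theorem \ref{TM2}(ii) fails without (B), and fails without non-expansiveness. We do not know whether (A) can be weakened to \eqref{NE}.

\section{Literature review}\label{S3}

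Hoeffding's inequality for Markov models is classically derived from a spectral gap (see \cite{LP04}, \cite{FJS21} and the recent \cite{Kac26}) or from uniform ergodicity in total variation \cite{GO02}. For irreducible aperiodic chains, Dedecker and Gou\"ezel \cite{DG15} proved that Gaussian concentration of separately bounded functionals of the stationary chain is equivalent to geometric ergodicity. For reversible processes, Guillin, L\'eonard, Wu and Yao \cite{GLWY09} characterized Gaussian deviations of Lipschitz functions by a transportation-information inequality. Their bound needs an initial density in $\mathrm L^2(\uppi)$, so it does not apply to a non-irreducible model started at a point.

For such starting points, the known conditions are of two kinds. The first is strict contraction in the Wasserstein distance, in one or several steps (see \cite{DGW04}, \cite{JO10} and \cite{Pau16}). The second is the condition
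$$\sup_{x\in\Sp}\int_\T\W\bigl(\PP^t(x,\cdot),\uppi\bigr)\uptau(\D t)<\infty$$
of \cite{SS21}. It was extended to other integral probability metrics in \cite{CGSS23}, and it is related to Rio's inequality \cite{Rio00}.

The strongest general result we know is that of Peligrad, Utev and Wu \cite{PUW07} for stationary sequences. It gives Hoeffding's inequality for a single function under the uniform Maxwell--Woodroofe condition
\begin{equation}\label{MW}
\sum_{t\ge1}t^{-3/2}\sup_x|\EE_x[S_t]|<\infty.
\end{equation}
For a Wasserstein rate $t^{-1/2}\log^{-a}t$, this covers $a>1$. The exact thresholds in Theorems \ref{TM1} and \ref{TM2} are $a>1/2$ and $a\ge0$, respectively. Example \ref{EX2} contains functions that violate \eqref{MW} and still satisfy Hoeffding's inequality. The results of \cite{SS21} and \cite{PUW07} do not require \eqref{NE}, but they give only sufficient conditions.

The dependence of random walks on tori on Diophantine approximation was studied in \cite{Su98}, \cite{DMPU09} and \cite{BB22}. Borda \cite{Bor21} proved limit theorems on compact groups when $\sum_t\W(\upmu^{*t},\uppi)<\infty$.

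Several of our tools are borrowed. Lemma \ref{L1} is a form of the John--Nirenberg inequality for processes, essentially due to L\^e \cite[Corollary 3.5]{Le22}; we include a proof that covers discrete time. Dyadic decompositions of additive functionals appear in \cite{PUW07}, and the use of resolvents goes back to Kipnis and Varadhan \cite{KV86}. Condition (B) abstracts a smoothing argument of Ledoux \cite{Led94}. The use of a square function at a critical resolvent bound is modelled on Le Merdy \cite{LM03}. Theorem \ref{TM3} uses Fourier smoothing as in \cite{Bor21} and a spectral gap estimate of Varj\'u \cite{Var13}.

\section{Proofs of the main results}\label{S4}

We always assume that $\uppi(f_s)=0$. For an interval $I$, let $S_I\df\int_If_s(X_s)\uptau(\D s)$. The symbol $\EE_{r,y}$ refers to the model started from $y$ at time $r$. We use the Kantorovich--Rubinstein duality without comment. In particular, \eqref{NE} means that $\Lip(\PP^tg)\le\Lip(g)$.

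\subsection{Two lemmas}

The first lemma reduces tail bounds to second moments.

\begin{lemma}\label{L1}
Let $p\ge2$, $q=1-1/p$ and $a>0$. Let $\omega\ll\uptau$ be a measure on $[0,t)$ of total mass $V\in(0,\infty)$. Suppose that $\EE_{r,y}[S_I^2]\le a^2\omega(I)^{2q}$ for all $y\in\Sp$ and all $I=[r,s)\subseteq[0,t)$. Then
$$\Prob_x\bigl(|S_t|>u\bigr)\le2\exp\Bigl\{-\frac12\Bigl(\frac{u}{24aV^q}\Bigr)^p\Bigr\},\qquad x\in\Sp,\ u>0.$$
\end{lemma}

\begin{proof}
Fix an integer $N\ge1$, and put $m=2V/N$ and $b=am^q$. Given $r$, let $s\le t$ be the largest time with $\omega([r,s))\le m$. For a stopping time $\eta\in[r,s]$ we have $S_{[r,\eta)}=S_{[r,s)}-S_{[\eta,s)}$. The strong Markov property therefore gives $\EE_{r,y}[S_{[r,\eta)}^2]\le4b^2$.

Let $\eta_0=0$. Let $\eta_k$ be the first $s\in[\eta_{k-1},t]$ with $|S_{[\eta_{k-1},s)}|\ge4\E b$, or $\infty$ if there is none. Call $k$ short if $\eta_k<\infty$ and $\omega([\eta_{k-1},\eta_k))\le m$. By Chebyshev's inequality, $k$ is short with probability at most $1/(4\E^2)$, conditionally on $\mathcal F_{\eta_{k-1}}$. If $\eta_N<\infty$, then at least half of the indices $1,\dots,N$ are short. Hence
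$$\Prob_x(\eta_N<\infty)\le2^N(4\E^2)^{-N/2}=\E^{-N}.$$

In continuous time there is no overshoot at $\eta_k$. In discrete time the hypothesis gives $\|f_s\|_\infty\le a\omega(\{s\})^q$, so by H\"older's inequality the first $N$ overshoots add up to at most $aN^{1/p}V^q\le Nb$. On $\{\eta_N=\infty\}$ we thus have
$$|S_t|\le(4\E+1)Nb\le24aV^qN^{1/p}.$$
Let $z=(u/(24aV^q))^p$. If $z\ge1$, take $N=\lfloor z\rfloor\ge z/2$. If $z<1$, the assertion is trivial.
\end{proof}

The second lemma says that a conditional cross moment is H\"older continuous in the starting point. This is what replaces a change of measure.

\begin{lemma}\label{L2}
Assume \eqref{NE}. Let $r,s\in\T$, let $v$ be Lipschitz, and put $\phi(x)=\EE_x[S_s\,v(X_r)]$ and $\Lambda=\int_{[0,s)}\Lip(f_u)\uptau(\D u)$. Then
$$|\phi(x)-\phi(y)|\le\Lambda\|v\|_\infty\dd(x,y)+\bigl(2\,\EE_x[S_s^2]\,\|v\|_\infty\Lip(v)\,\dd(x,y)\bigr)^{1/2}.$$
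\end{lemma}

\begin{proof}
Fix finitely many times. Use optimal couplings between consecutive ones, chosen measurably \cite[Corollary 5.22]{Vil09}. This couples copies $X$ and $X'$ started from $x$ and $y$ so that $\EE[\dd(X_u,X'_u)]\le\dd(x,y)$ at each of these times. If $S_s$ is a finite sum, the claim follows from the Cauchy--Schwarz inequality and the relations
\begin{align*}
S_sv(X_r)-S'_sv(X'_r)&=(S_s-S'_s)v(X'_r)+S_s\bigl(v(X_r)-v(X'_r)\bigr),\\
|v(X_r)-v(X'_r)|^2&\le2\|v\|_\infty\Lip(v)\,\dd(X_r,X'_r).
\end{align*}
In continuous time, apply this to $\frac sn\sum_{i=1}^nf_{u_i}(X_{u_i})$, average over independent $u_i$ uniform on $[0,s)$, and let $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{TM1}}

Put $w_t(x)\df\W(\PP^t(x,\cdot),\uppi)$.

\smallskip
\emph{Step 1: the lower bound.} Integrating \eqref{H} gives $\EE_x[S_t^2]\le2H^2V_t$, so $\sigma\le\sqrt2H$. Now fix $x$. The supremum in the Kantorovich--Rubinstein formula can be taken over a fixed countable set of functions. So there is an admissible family of centred $1$-Lipschitz functions $g_s$ with $\PP^sg_s(x)\ge w_s(x)/2$. Take $f_s=w_s(x)g_s$ and $B=\int_{[0,t)}w_s(x)^2\uptau(\D s)$. Then $B/2\le\EE_x[S_t]\le H\sqrt{2B}$, and hence $\gamma\le\sqrt8H$.

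\smallskip
\emph{Step 2: set-up for the upper bound.} Assume that $\gamma$ and $\sigma$ are finite. We only use $\gamma$ as an upper bound, so we may take it positive. By \eqref{NE}, $w_t(x)$ is $1$-Lipschitz in $x$ and non-increasing in $t$. In particular, $w_t\le\gamma/\sqrt t$.

Fix $T\in\T$. Let $Q$ be the least constant such that $\EE_x[S_T^2]\le QV_T$ for all $x$ and all admissible families. It is finite because $\dd$ is bounded. We shall prove that $\sqrt Q\le C(\gamma+\sigma)$.

Fix $x$ and an admissible family with $f_s=0$ for $s\ge T$ and $V\df V_T>0$. Put $\omega(\D s)=\Lip(f_s)^2\uptau(\D s)$. By time homogeneity,
\begin{equation}\label{Q}
\EE_{r,y}[S_I^2]\le Q\,\omega(I)\qquad\text{for }I=[r,s).
\end{equation}
Choose $h\in\T$, $h>0$, such that
\begin{equation}\label{h}
\sum_{i\ge0}S_{[ih,(i+1)h)}^2\le\gamma^2V\qquad\text{on every path.}
\end{equation}
In discrete time $h=1$ works, since $|f_s|\le\Lip(f_s)w_0\le\gamma\Lip(f_s)$. In continuous time every sufficiently small $h$ works, since the family is bounded.

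Let $t_k=2^kh$, $J_k=[t_k,t_{k+1})$ and $Y_k=S_{J_k}$. Then
\begin{equation}\label{dec}
S_T=S_{2h}+\sum_{k\ge1}Y_k,\qquad|S_{2h}|\le\gamma\sqrt{2V}.
\end{equation}

\smallskip
\emph{Step 3: comparing each block with equilibrium.} Bisect $J_k$ repeatedly, down to intervals of length $h$. Write $I^-$ and $I^+$ for the halves of $I$. Summing over the intervals so obtained, including $J_k$ itself, we have
\begin{equation}\label{tree}
Y_k^2=\sum_{|I|=h}S_I^2+2\sum_{|I|>h}S_{I^-}S_{I^+}.
\end{equation}
Take $I=[r,r+\ell)$ in the second sum, so that $r\ge t_k$ and $\ell=2^{-i}t_k$ for some $i\ge0$. Define
$$v(y)=\EE_{r+\ell/2,y}[S_{I^+}],\qquad\phi(y)=\EE_{r,y}[S_{I^-}S_{I^+}]=\EE_{r,y}\bigl[S_{I^-}v(X_{r+\ell/2})\bigr].$$
The Cauchy--Schwarz inequality gives $\|v\|_\infty\le\gamma\sqrt{\omega(I)}$. It also shows that $\Lip(v)$ and $\int_{I^-}\Lip(f_s)\uptau(\D s)$ are at most $\sqrt{\ell\omega(I)}$. By Lemma \ref{L2} and \eqref{Q},
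$$|\phi(y)-\phi(z)|\le\omega(I)\Bigl(\gamma\sqrt\ell\,\dd(y,z)+\bigl(2Q\gamma\sqrt\ell\,\dd(y,z)\bigr)^{1/2}\Bigr).$$
Integrate this against an optimal coupling of $\PP^r(x,\cdot)$ and $\uppi$. Since $\sqrt\ell\,w_r(x)\le2^{-i/2}\gamma$, Jensen's inequality yields
$$\bigl|\EE_x[S_{I^-}S_{I^+}]-\EE_\uppi[S_{I^-}S_{I^+}]\bigr|\le\omega(I)\bigl(2^{-i/2}\gamma^2+2^{-i/4}\gamma\sqrt{2Q}\bigr).$$
For each fixed $i$ the intervals in question are disjoint. Also $\EE_\uppi[Y_k^2]\le\sigma^2\omega(J_k)$. So \eqref{h} and \eqref{tree} give
\begin{equation}\label{blocks}
\sum_{k\ge1}\EE_x[Y_k^2]\le\bigl(\sigma^2+C\gamma^2+C\gamma\sqrt Q\bigr)V.
\end{equation}

\smallskip
\emph{Step 4: adding the blocks.} Let $U_k=\EE_x[Y_k|\mathcal F_{t_{k-1}}]$. The variables $Y_k-U_k$ with indices of the same parity are orthogonal. Therefore
\begin{equation}\label{orth}
\EE_x\Bigl[\Bigl(\sum_{k\ge1}(Y_k-U_k)\Bigr)^2\Bigr]\le2\sum_{k\ge1}\EE_x[Y_k^2].
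\end{equation}
Every time in $J_k$ exceeds $t_{k-1}$ by at least $t_{k-1}$. By the monotonicity of $w_t$,
$$|U_k|\le A_k\df\sqrt{t_k\omega(J_k)}\;w_{t_{k-1}}(X_{t_{k-1}})\le\gamma\sqrt{2V}.$$
Let $1\le j<k$ and $y=X_{t_{j-1}}$. The function $w_{t_{k-1}}$ is itself $1$-Lipschitz, and $t_{k-1}-t_{j-1}\ge t_{k-2}$. Hence
$$\EE_x[A_k|\mathcal F_{t_{j-1}}]\le\sqrt{t_k\omega(J_k)}\,\bigl(\uppi(w_{t_{k-2}})+w_{t_{k-2}}(y)\bigr).$$
Monotonicity also gives $\sum_{i\ge0}t_iw_{t_i}(z)^2\le2\gamma^2$ for every $z$. By the Cauchy--Schwarz inequality,
$$\EE_x\Bigl[\sum_{k\ge j}A_k\Big|\mathcal F_{t_{j-1}}\Bigr]\le(\sqrt2+2\sqrt8)\gamma\sqrt V\le8\gamma\sqrt V,\qquad j\ge1.$$
Each $A_j$ is non-negative and $\mathcal F_{t_{j-1}}$-measurable. As in Khasminskii's lemma, it follows that
\begin{equation}\label{kh}
\EE_x\Bigl[\Bigl(\sum_{k\ge1}A_k\Bigr)^2\Bigr]\le2\sum_{j\ge1}\EE_x\Bigl[A_j\sum_{k\ge j}A_k\Bigr]\le128\gamma^2V.
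\end{equation}

Combine \eqref{dec} with \eqref{blocks}--\eqref{kh}, and take the supremum over $x$ and over all families. We get $Q\le C(\sigma^2+\gamma^2+\gamma\sqrt Q)$, so $\sqrt Q\le C(\gamma+\sigma)$. By \eqref{Q}, Lemma \ref{L1} applies with $p=2$. Since $T$ was arbitrary, $H\le C(\gamma+\sigma)$.

\smallskip
\emph{Step 5: time reversal.} Let $\hat w_t$ be the function $w_t$ of the time reversal. Write each $r\in\T$ as $r'+r''$, where $r'=r/2$ in continuous time and $r'=\lfloor r/2\rfloor$ in discrete time. Then
$$\bigl|\EE_\uppi[f_s(X_s)f_{s+r}(X_{s+r})]\bigr|=\bigl|\langle\hat\PP^{r'}f_s,\PP^{r''}f_{s+r}\rangle\bigr|\le\Lip(f_s)\Lip(f_{s+r})\|\hat w_{r'}\|_2\|w_{r''}\|_2.$$
Apply the Cauchy--Schwarz inequality first in $s$ and then in $r$. This gives
$$\sigma^2\le2\int_\T\|\hat w_{r'}\|_2\|w_{r''}\|_2\,\uptau(\D r)\le4\gamma\hat\gamma,$$
which completes the proof. \qed

\subsection{Proof of Theorem \ref{TM2}(i)}

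Only time averages of $\PP^t$ are now under control, so we work with resolvents. Let $\zeta$ be an independent random time of mean $1/\lambda$, exponential if $\T=\R_+$ and geometric on $\ZZ_+$ if $\T=\ZZ_+$. Put
$$K_\lambda g(x)\df\EE_x[g(X_\zeta)],\qquad R_\lambda\df K_\lambda/\lambda.$$
In discrete time, $R_\lambda=((1+\lambda)\mathrm{Id}-\PP)^{-1}$. In both cases $R_\lambda f(x)=\EE_x[S_\zeta]$, and the resolvent identity holds in the form
\begin{equation}\label{res}
K_\theta=\Bigl(\frac\theta\lambda\,\mathrm{Id}+\Bigl(1-\frac\theta\lambda\Bigr)K_\theta\Bigr)K_\lambda,\qquad\theta,\lambda>0.
\end{equation}
Let $\iota=1$ in discrete time and $\iota=0$ in continuous time, and put $Z_\lambda=S_{\zeta+\iota}/(1+\iota\lambda)$. The Markov property and the lack of memory of $\zeta$ give
\begin{equation}\label{Z}
\begin{aligned}
\EE_x[Z_\lambda v(X_\zeta)]&=R_\lambda(fK_\lambda v)(x),\\
\EE_x[Z_\lambda^2]&=2R_\lambda(fR_\lambda f)(x)-\frac{\iota}{1+\lambda}R_\lambda(f^2)(x).
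\end{aligned}
\end{equation}

Assume that $\Lip(f)\le1$. Fix $T\in\T\setminus\{0\}$ and a positive number $\beta\ge\beta_T$. Cutting $[0,s)$ into pieces of length at most $T$, we obtain
$$|\EE_x[S_s]|\le\beta\bigl(\sqrt s+s/\sqrt T\bigr),\qquad\EE_\uppi[S_s^2]\le2\sigma_T(f)^2\bigl(s+s^2/T\bigr)$$
for all $s\in\T$. The first bound holds for every centred $1$-Lipschitz $f$. Averaging it over $s=\zeta$ gives
\begin{equation}\label{K}
\sup_x\W\bigl(K_\lambda(x,\cdot),\uppi\bigr)\le2\beta\sqrt\lambda,\qquad\lambda\ge1/T.
\end{equation}
Define the finite quantities
$$Q\df\sup_{\lambda\ge1/T}\sup_xK_\lambda(fR_\lambda f)(x),\qquad\Sigma\df\sup_{\lambda\ge1/T}\uppi(fR_\lambda f).$$
For $\lambda\ge1/T$, \eqref{Z} gives $\EE_x[Z_\lambda^2]\le2Q/\lambda$. The second bound above gives $\EE_\uppi[Z_\lambda^2]\le6\sigma_T(f)^2/\lambda$. In discrete time $\uppi(f^2)\le\sigma_T(f)^2$, so \eqref{Z} shows that $\Sigma\le4\sigma_T(f)^2$ in both cases.

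We now compare $Q$ with $\Sigma$. Let $\theta\ge1/T$ and $\lambda=2^j\theta$, where $j\in\ZZ_+$. Put
$$v_j=R_{2\lambda}f,\qquad g_j=fK_\lambda v_j,\qquad\phi_j=K_\lambda g_j.$$
Since $K_\lambda R_{2\lambda}=R_\lambda-R_{2\lambda}$, the series $\sum_jg_j$ converges uniformly to $fR_\theta f$. By \eqref{K} and \eqref{NE}, $\|v_j\|_\infty\le\beta\sqrt{2/\lambda}$ and $\Lip(v_j)\le1/(2\lambda)$. By \eqref{Z}, $\phi_j(x)=\lambda\EE_x[Z_\lambda v_j(X_\zeta)]$, so $\|\phi_j\|_\infty\le2\beta\sqrt Q$. Applying Lemma \ref{L2} conditionally on $\zeta$ and averaging, we find
$$|\phi_j(x)-\phi_j(y)|\le\|v_j\|_\infty\dd(x,y)+\bigl(2Q\|v_j\|_\infty\dd(x,y)\bigr)^{1/2}.$$
Together with \eqref{K} at $\theta$, this gives
$$\|K_\theta\phi_j-\uppi(\phi_j)\|_\infty\le3\cdot2^{-j/2}\beta^2+2^{-j/4}\beta\sqrt{6Q}.$$
Finally, $\uppi(g_j)=\uppi(\phi_j)$, and \eqref{res} shows that
$$K_\theta g_j-\uppi(g_j)=2^{-j}\bigl(\phi_j-\uppi(\phi_j)\bigr)+(1-2^{-j})\bigl(K_\theta\phi_j-\uppi(\phi_j)\bigr).$$
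Summing over $j$ yields $Q\le\Sigma+C\beta^2+C\beta\sqrt Q$. Hence $Q\le C(\Sigma+\beta^2)$.

To return to deterministic times, let $0<s\le T$ and $\lambda=1/s$. The event $\{\zeta\ge s\}$ is independent of the model and has probability at least $1/\E$. On this event $Z_\lambda=S_s/(1+\iota\lambda)+Z'$, where $Z'$ conditionally has the law of $Z_\lambda$ under $\Prob_{X_s}$. As $1+\iota\lambda\le2$, we conclude that
\begin{equation}\label{mom}
\sup_x\EE_x[S_s^2]\le CQs\le C(\Sigma+\beta^2)s,\qquad s\le T.
\end{equation}
Lemma \ref{L1}, with $p=2$ and $\omega=\uptau$, now gives the tail bound and the sufficiency of the two conditions. Conversely, integrating $(\mathrm H_p)$ gives
\begin{equation}\label{conv}
\sup_{\Lip(f)\le1}\sup_x\EE_x[S_t^2]\le C_0t^{2-2/p}
\end{equation}
for some $C_0$ and all $t$. This implies $\bar w(t)=O(t^{-1/p})$. For $p=2$, it also bounds $\sigma_t(f)$. \qed

\subsection{Proof of Theorem \ref{TM2}(ii)}

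We keep the preceding notation. It suffices to prove that
\begin{equation}\label{goal}
\Sigma\le C\kappa^2\beta^2.
\end{equation}
Indeed, \eqref{mom} then gives $\sup_x\EE_x[S_t^2]\le C\kappa^2\beta_t^2t$ for every $t$, which bounds $\sigma_t(f)$. If $\bar w(t)=O(t^{-1/p})$, then $\beta_t$ is at most a constant times $t^{1/2-1/p}$, and Lemma \ref{L1} gives $(\mathrm H_p)$. The converse follows from \eqref{conv}.

Let $\hat K_\lambda$ be the kernel $K_\lambda$ of the time reversal. It is the adjoint of $K_\lambda$ in $\mathrm L^2(\uppi)$. In what follows, $\{L_\lambda\}$ stands for either $\{K_\lambda\}$ or $\{\hat K_\lambda\}$.

\smallskip
\emph{Step 1: a square function.} By (A) and the convexity of $\W_2^2$, the kernel $L_\lambda$ is non-expansive in $\W_2$. For a Lipschitz function $g$, let $D_\delta(z)=\sup_{0<\dd(z,z')\le\delta}|g(z)-g(z')|/\dd(z,z')$. Split an optimal coupling according to whether the distance exceeds $\delta$. This gives
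$$|L_\lambda g(x)-L_\lambda g(y)|\le\bigl(L_\lambda(D_\delta^2)(x)\bigr)^{1/2}\dd(x,y)+2\|g\|_\infty\dd(x,y)^2/\delta^2,$$
as in \cite{Kuw10}. Divide by $\dd(x,y)$, let $y\to x$, square, integrate against $\uppi$, and let $\delta\to0$. By Rademacher's theorem, $\|\nabla L_\lambda g\|_2\le\|\nabla g\|_2$.

Thus every $L_\lambda$ contracts both quadratic forms $\mathfrak q(g)=\|g\|_2^2$ and $\mathfrak q(g)=\|\nabla g\|_2^2$. By \eqref{res}, $L_\lambda g=L_{\lambda/\delta}\bigl(L_\lambda g+\delta(g-L_\lambda g)\bigr)$ for all $\delta>0$. Hence $\mathfrak q(L_\lambda g)\le\mathfrak q\bigl(L_\lambda g+\delta(g-L_\lambda g)\bigr)$. Letting $\delta\to0$, we obtain for the associated bilinear forms
\begin{equation}\label{firm}
\mathfrak q(L_\lambda g,\,g-L_\lambda g)\ge0.
\end{equation}

Put $h_\lambda=L_\lambda f-L_\lambda^2f$. By the resolvent identity, $h_\lambda=\lambda\,\partial_\lambda L_\lambda f$, where the derivative exists in the Lipschitz norm. Taking $g=L_\lambda f$ in \eqref{firm} gives $\mathfrak q(L_\lambda f,h_\lambda)\ge\mathfrak q(h_\lambda)$. In particular, $\lambda\,\partial_\lambda\|\nabla L_\lambda f\|_2^2\ge2\|\nabla h_\lambda\|_2^2$. It follows that
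\begin{equation}\label{sq}
\|h_\lambda\|_2\le\|L_\lambda f\|_2,\qquad\int_0^\infty\|\nabla h_\lambda\|_2^2\,\frac{\D\lambda}\lambda\le\frac12\|\nabla f\|_2^2\le1.
\end{equation}

\smallskip
\emph{Step 2: from the Wasserstein distance to $\mathrm L^2(\uppi)$.} Let $\lambda\ge1/T$ and $r=2^{10}\beta\sqrt\lambda$. Consider the signed kernel $U(x,\cdot)=K_\lambda\mathcal G_r(x,\cdot)-\uppi$. By \eqref{K} and (B), its variation satisfies $|U|(x,\Sp)\le2^{-9}$. Moreover, $\int|U|(x,\cdot)\uppi(\D x)\le2\uppi$. The Cauchy--Schwarz inequality now gives $\|Ug\|_2^2\le2^{-8}\|g\|_2^2$.

So $K_\lambda\mathcal G_r$ and its adjoint $\mathcal G_r\hat K_\lambda$ have norm at most $1/16$ on centred functions. Write
$$K_\lambda g=K_\lambda\mathcal G_rg+K_\lambda(g-\mathcal G_rg),\qquad\hat K_\lambda g=\mathcal G_r\hat K_\lambda g+(\mathrm{Id}-\mathcal G_r)\hat K_\lambda g.$$
By (B) and Step 1, every centred Lipschitz $g$ satisfies
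\begin{equation}\label{unc}
\|L_\lambda g\|_2\le\tfrac1{16}\|g\|_2+2^{10}\kappa\beta\sqrt\lambda\,\|\nabla g\|_2.
\end{equation}

\smallskip
\emph{Step 3: summing over scales.} Fix $\theta\ge1/T$. For a family of functions $F_\lambda$, put
$$\tn{F_\lambda}^2\df\int_\theta^\infty\|F_\lambda\|_2^2\,\lambda^{-2}\,\D\lambda.$$
Note that $\tn{L_\lambda f}<\infty$. Since $\partial_\lambda(L_\lambda/\lambda)=-L_\lambda^2/\lambda^2$ and $\lambda\,\partial_\lambda L_\lambda^2f=2L_\lambda h_\lambda$, we have
\begin{equation}\label{int}
L_\lambda f=\lambda\int_\lambda^\infty L_s^2f\,\frac{\D s}{s^2},\qquad L_\lambda^2f=L_\theta^2f+2\int_\theta^\lambda L_sh_s\,\frac{\D s}s.
\end{equation}
Hardy's inequalities give
$$\tn{L_\lambda f}\le2\tn{L_\lambda^2f}\le2\theta^{-1/2}\|L_\theta f\|_2+8\tn{L_\lambda h_\lambda}.$$
By \eqref{sq} and \eqref{unc}, $\tn{L_\lambda h_\lambda}\le\frac1{16}\tn{L_\lambda f}+2^{10}\kappa\beta$. Therefore
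\begin{equation}\label{abs}
\tn{L_\lambda f}\le4\theta^{-1/2}\|L_\theta f\|_2+2^{14}\kappa\beta.
\end{equation}

Let $z=\uppi(fR_\theta f)$. By \eqref{K}, $\|K_\theta f\|_2\le2\beta\sqrt\theta$. By \eqref{firm}, $\|\hat K_\theta f\|_2^2\le\langle\hat K_\theta f,f\rangle=\theta z$. The first identity in \eqref{int}, together with \eqref{abs}, now gives
$$z=\int_\theta^\infty\langle\hat K_\lambda f,K_\lambda f\rangle\frac{\D\lambda}{\lambda^2}\le\tn{\hat K_\lambda f}\,\tn{K_\lambda f}\le C\kappa\beta\bigl(\sqrt z+\kappa\beta\bigr).$$
Hence $z\le C\kappa^2\beta^2$, which is \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{TM3}}

From now on, constants may depend on the model and on $p$. Condition (A) follows by giving two walks the same steps, and (B) holds by (b). By Theorem \ref{TM2}(ii), $(\mathrm H_p)$ is equivalent to
\begin{equation}\label{bias}
\sup_x|\EE_x[S_t]|\le Ct^{1-1/p}\qquad\text{for all centred $1$-Lipschitz $f$ and all $t\ge1$.}
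\end{equation}
This is in turn equivalent to the following bound for the same functions:
\begin{equation}\label{R}
\|R_\lambda f\|_\infty\le C\lambda^{1/p-1},\qquad\lambda>0.
\end{equation}
Indeed, \eqref{bias} implies \eqref{R} by Jensen's inequality. Conversely, $u=R_{1/t}f$ satisfies $f=u/t+u-\PP u$, so $|\EE_x[S_t]|\le3\|u\|_\infty$.

\smallskip
\emph{Necessity.} Apply \eqref{bias}, from the identity, to the centred distance from the closed subgroup generated by the support of $\upmu$. The distance vanishes along the walk, so its Haar integral is zero. The subgroup is therefore $\G$. In particular, $\psi=1-\upmu(\chi)$ is non-zero for every non-trivial $\chi$. Since $R_\lambda\chi=\chi/(\lambda+\psi)$, taking $\lambda=|\psi|$ in \eqref{R} gives $|\psi|^{-1/p}\le C\Lip(\chi)$. This is \eqref{DI}.

\smallskip
\emph{Sufficiency on $\R^n/\ZZ^n$.} Put $\chi_k(x)=\E^{2\pi ik\cdot x}$ and $\psi(k)=1-\upmu(\chi_k)$, so that $|\psi(k)|\ge c|k|^{-p}$ for $k\neq0$. We have $\upmu(|1-\chi_k|^2)=2\,\mathrm{Re}\,\psi(k)$ and
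$$1-\chi_k\bar\chi_l=(1-\chi_k)+(1-\bar\chi_l)-(1-\chi_k)(1-\bar\chi_l).$$
It follows that $|\psi(k-l)|\le2|\psi(k)|+2|\psi(l)|$.

Let $M=\lambda^{-1/p}$, and let $B_j=\{k\colon|k|\le M,\ |\psi(k)|\le2^j\lambda\}$ for $j\ge0$. Then $0\in B_j$, and distinct points of $B_j$ are at distance at least $cM2^{-j/p}$. So $B_j$ has at most $C2^{jn/p}$ points. Since $\mathrm{Re}\,\psi\ge0$, we have $|\lambda+\psi|\ge\max\{\lambda,|\psi|\}$. With $m=n+1$, this gives
$$\sum_{0<|k|\le M}\frac1{|k|^2}\Bigl|\frac\lambda{\lambda+\psi(k)}\Bigr|^{2m}\le\frac C{M^2}\sum_{j\ge0}2^{j(n+2)/p-2mj}\le\frac C{M^2}.$$

Fix a Schwartz probability density $\varphi$ on $\R^n$ whose Fourier transform is supported in the unit ball. Convolving $f$ with $M^n\varphi(M\,\cdot)$ changes it by at most $C/M$ and removes the frequencies $|k|>M$. Also $\sum_k|k|^2|\hat f(k)|^2\le C$. The Cauchy--Schwarz inequality therefore gives $\|K_\lambda^mf\|_\infty\le C/M$, that is,
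$$\|R_\lambda^mf\|_\infty\le C\lambda^{1/p-m},\qquad\lambda>0.$$
The identity $R_\lambda^j=j\int_\lambda^\infty R_s^{j+1}\,\D s$ lowers $m$ to $1$, one step at a time. This proves \eqref{R}.

\smallskip
\emph{Sufficiency in general.} The commutator subgroup $\N$ is compact, connected and semisimple, and $\G/\N$ is a torus. Let $\Pi f$ be the average of $f$ over the cosets of $\N$. The torus case gives \eqref{bias} for $\Pi f$. It remains to treat $f_1=f-\Pi f$, which is $2$-Lipschitz, when $\N$ is non-trivial.

Let $\rho$ be the right regular representation, and put $\mathcal E_\upmu(g)=\frac12\int\|\rho(a)g-g\|_2^2\,\upmu(\D a)$. Take two independent products of geometrically many independent steps, each step having the symmetrized law of $\upmu$. Both products have full support in $\G$. Let $\upnu$ be the law of their commutator. It is symmetric, and its support contains the identity and generates $\N$. The commutator is a word whose length has a finite second moment, so the triangle inequality gives $\mathcal E_\upnu\le C\mathcal E_\upmu$.

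Let $\mathrm{gap}_r$ be the minimum of $1-\|\int\varrho\,\D\upnu\|$ over the non-trivial irreducible representations $\varrho$ of $\N$ with highest weight of length at most $r$. It is positive for every $r$, by the properties of the support of $\upnu$. Varj\'u's theorem \cite[Theorem 6]{Var13} states that $\mathrm{gap}_r\ge c\,\mathrm{gap}_{r_0}\log^{-2}r$ for large $r$, where $c$ and $r_0$ depend only on $\N$.

Let $\mathcal H_r$ be the span of the eigenfunctions of $-\Delta$ in $\ker\Pi$ with eigenvalues at most $r^2$. This space is $\rho$-invariant and has no non-zero $\N$-fixed vector. Unit left-invariant vector fields have operator norm at most $r$ on it, so its weights have length at most $Cr$. Thus, for large $r$,
$$\mathcal E_\upmu(g)\ge c\log^{-2}(r)\,\|g\|_2^2,\qquad g\in\mathcal H_r.$$
The component of $f_1$ orthogonal to $\mathcal H_r$ has norm at most $2/r$. Consequently, $g_s=\E^{-s(\mathrm{Id}-\PP)}f_1$ satisfies
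$$\|g_s\|_2\le C\E^{-cs/\log^2r}+2/r.$$
Taking $r$ to be a large power of $s$, we see that $\|g_s\|_2$ decays faster than any power of $s$. The same holds for $\|g_s\|_\infty$, because $g_s$ is $2$-Lipschitz and so $\|g_s\|_\infty^{2+\dim\G}\le C\|g_s\|_2^2$. Hence $u=\int_0^\infty g_s\,\D s$ is bounded uniformly in $f$ and solves $u-\PP u=f_1$. This gives \eqref{bias} for $f_1$. \qed

\section{Examples}\label{S5}

We first return to two models from \cite{SS21}. We then show that the hypotheses of our theorems are needed.

\begin{example}[Deterministic flow]\label{EX1}
For $\alpha>1$, the equation $\dot x=-\mathrm{sgn}(x)|x|^\alpha$ on $[-1,1]$ has the non-expansive flow
$$X_t=x\bigl((\alpha-1)|x|^{\alpha-1}t+1\bigr)^{-1/(\alpha-1)}.$$
Here $\uppi=\updelta_0$, so the stationary variance vanishes. The largest distance to equilibrium is of order $t^{-1/(\alpha-1)}$. The condition of \cite{SS21} covers $\alpha<2$. By Theorems \ref{TM1} and \ref{TM2}(i), $H<\infty$ exactly when $\alpha<3$, and $(\mathrm H_2)$ holds exactly when $\alpha\le3$. \qed
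\end{example}

\begin{example}[Random walks on tori]\label{EX2}
Let $\upmu$ be uniform on $\pm\alpha_1,\dots,\pm\alpha_m\in\R^n/\ZZ^n$, and let $\|\cdot\|$ denote the distance to the nearest integer. Then $1-\hat\upmu(k)$ is comparable to $\max_i\|k\cdot\alpha_i\|^2$. By Theorem \ref{TM3}, $(\mathrm H_2)$ holds if, and only if,
$$\inf_{k\neq0}\,|k|\max_{i\le m}\|k\cdot\alpha_i\|>0.$$
For $m<n$ this never happens, by Dirichlet's theorem. For $m>n$ it holds for almost all steps, by the Borel--Cantelli lemma. For $m=n$ it says that the matrix of steps is badly approximable.

Take $m=n=1$ and a badly approximable step. Half of the mass of $\PP^t(x,\cdot)$ lies on $O(\sqrt t)$ points, so $\W(\PP^t(x,\cdot),\uppi)\ge ct^{-1/2}$. Thus $H=\infty$, although $(\mathrm H_2)$ holds. Even \eqref{MW} can fail. Choose denominators $q_j$ of convergents of $\alpha_1$ with $q_{j+1}\ge2q_j$. By Banach's theorem on lacunary coefficients \cite[Chapter XII]{Zyg59}, there is a centred $f\in C^1$ with $|\hat f(q_j)|=1/(jq_j)$. For large $j$ and $q_j^2\le t\le2q_j^2$, the $q_j$-th Fourier coefficient of $x\mapsto\EE_x[S_t]$ has modulus at least $cq_j/j$. So the series in \eqref{MW} diverges.

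The third example of \cite{SS21} is the walk with steps $\pm1$ on $\R/2\pi\ZZ$. In the arXiv version it is asserted to be a strict contraction, which the lower bound $ct^{-1/2}$ rules out. The correct statement is that \emph{this walk satisfies $(\mathrm H_2)$ if, and only if, the number $\pi$ is badly approximable}. As far as we know, it is open whether $\pi$ has this property. If $\eta$ is the irrationality exponent of $\pi$, then Theorem \ref{TM3} gives $(\mathrm H_p)$ for all $p>2(\eta-1)$. It is proved in \cite{ZZ20} that $\eta<7.11$. The preprint \cite{Ope26} states that $\eta=2$, which would give every $p>2$. \qed
\end{example}

\begin{example}[Walks driven by a common noise]\label{EX3}
Let $\Sp=\prod_{k\ge3}\{1,\dots,2^k\}$, with $\dd(x,y)=\sum_kk^{-1}4^{-k}|x_k-y_k|$. At time $t$, add the same fair sign $\xi_t$ to all coordinates, suppressing the moves that would leave the state space. This is an iteration of monotone $1$-Lipschitz maps.

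For two copies driven by the same signs, the $k$-th coordinates agree at time $t$ except with probability at most $C\E^{-ct/4^k}$. Hence there is a unique invariant measure, its marginals are uniform, and
$$\W\bigl(\PP^t(x,\cdot),\uppi\bigr)\le C\sum_kk^{-1}2^{-k}\E^{-ct/4^k}\le\frac C{\sqrt t\,\log t},\qquad t\ge2.$$
So $\gamma<\infty$.

Take $f(x)=\sum_kk^{-1}4^{-k}x_k$ and start from $\uppi$. Changing $\xi_r$ from $-1$ to $1$ never decreases any coordinate. If $0\le s-r\le4^k$, it increases the $k$-th coordinate of $X_s$ with probability at least $c$, because with such probability both trajectories avoid the boundary. For large $t$ it follows that
$$\EE_\uppi\bigl[S_t(\xi_1+\dots+\xi_t)\bigr]\ge ct\sum_{k\ge3,\ 4^k\le t/2}\frac1k\ge ct\log\log t.$$
By the Cauchy--Schwarz inequality, $\EE_\uppi[S_t^2]/t\to\infty$. Thus $\sigma$ cannot be removed from Theorem \ref{TM1}.

Now add a coordinate $z\in\{0\}\cup\{2^{-j}\colon j\in\ZZ_+\}$, and use the sum of the two metrics. From $(x,z)$ with $z>0$, make one step of the above chain and halve $z$. From $(x,0)$, jump to an independent sample from $\uppi\times\updelta_0$. The new chain is reversible with respect to $\uppi\times\updelta_0$, and both $\gamma$ and $\sigma$ are finite. Yet $(\mathrm H_2)$ fails, because for $z>0$ the first component is the original chain. Thus \eqref{NE} cannot be removed either. \qed
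\end{example}

\begin{example}[Resampling digits]\label{EX4}
For $b\in\{2,3\}$, let $\Sp$ be the set of sums $\sum_{k\ge1}x_kb^{-k}$ with digits $x_k\in\{0,b-1\}$, with the Euclidean metric. For $b=2$ this is $[0,1]$, where we use terminating expansions and let $1$ move as $0$ does. For $b=3$ it is the Cantor set. Let $\uppi$ make the digits independent and uniform.

In each step, draw $\ell\ge1$ with $\Prob(\ell>k)=b^{-2k}$ and resample the first $\ell$ digits. The transition operator is a mixture of conditional expectations, so the chain is reversible. Moreover,
$$\W\bigl(\PP^t(x,\cdot),\uppi\bigr)\le\sum_{k\ge1}b^{-k}(1-b^{-2k})^t\le Ct^{-1/2},\qquad t\ge1.$$
The centred digits are orthogonal eigenfunctions with eigenvalues $1-b^{-2(k-1)}$. For $f(x)=x-1/2$, each $k$ with $b^{2k}\le t$ therefore contributes at least $ct$ to $\EE_\uppi[S_t^2]$. Hence $\EE_\uppi[S_t^2]\ge ct\log t$, and $(\mathrm H_2)$ fails although $\bar w(t)=O(t^{-1/2})$.

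For $b=3$, give two copies the same $\ell$ and the same new digits. If their first $\ell$ digits agreed, their distance is unchanged. Otherwise it was at least $3^{-\ell}$ and becomes at most $3^{-\ell}$. So (A) holds, and Theorem \ref{TM2}(ii) fails without (B). For $b=2$, $\uppi$ is Lebesgue measure and (B) holds. So the theorem also fails without non-expansiveness. \qed
\end{example}

\bigskip

We close with random time changes. Subordination replaces $\PP^t$ by a mixture of the kernels $\PP^s$. It therefore preserves \eqref{NE}, reversibility, (A) and (B), and our criteria remain necessary and sufficient for the subordinate model.

For instance, the discrete $\delta$-stable subordination of \cite{BSC12}, with $\delta\in(0,1)$, replaces $\PP$ by $\mathrm{Id}-(\mathrm{Id}-\PP)^\delta$. Apply it to the walk with steps $\pm1$ on $\R/2\pi\ZZ$. By Theorem \ref{TM3}, the resulting walk satisfies $(\mathrm H_2)$ if, and only if,
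$$\inf_{k\ge1}\,k\,\|k/(2\pi)\|^\delta>0.$$
This holds for all $\delta<1/(\eta-1)$, and in particular for $\delta\le1/7$.

\end{document}
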